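\documentclass[final]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\iwid}{\mathrm{wid}\:}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Sharp Exponentiation of Interval Matrices]{On the Sharp Exponentiation of Interval Matrices with a Fixed Number of Uncertain Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much overestimation is unavoidable when the exponential of an $n\times n$ interval matrix with a fixed number of uncertain entries is enclosed in polynomial time. The norm and the interval widths are arbitrary. The real parts of the eigenvalues are assumed to be polynomially bounded from above, as they are for stable matrices, and an exponentially small additive error is allowed. We prove that every entry can be enclosed within a factor $\sqrt n\,(\log 2n)^{O(1)}$ of its exact width. The exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for one uncertain entry. We also reach the factor $1+\epsilon$ at the price of multiplying the time by $(2/\epsilon)^{O(m)}$, where $m\le n$ bounds the number of fast and weakly damped modes. In fixed dimension this is a fully polynomial approximation scheme, with all entries allowed to be uncertain.
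\end{abstract}

\maketitle

\section{Introduction}

When the coefficients of the linear differential equation $\mathbf y'=A\mathbf y$ are only known to lie in an interval matrix $[A]$, rigorous bounds on the solution come from an enclosure of
\[
\exp([A]):=\{\exp(A):A\in[A]\}.
\]
Goldsztejn \cite{Gold} proved that enclosing this set to a prescribed absolute accuracy is NP-hard, by a reduction in which the number of uncertain entries grows. He also adapted scaling and squaring to interval matrices, and found experimentally that it is far sharper than the Taylor series. The number of squarings needed is only logarithmic in the norm. However, the overestimation can be huge, even for one uncertain entry.

\begin{example}\label{ex:osc}
Let $q\ge3$ be an integer, $H=3\pi q/4$, and
\[
A(a)=H\begin{pmatrix}0&1\\-a&0\end{pmatrix},\qquad a\in[1,4].
\]
The entry $(1,1)$ of $\exp(A(a))$ is $\cos(H\sqrt a)$, whose range is $[-1,1]$. After $L$ squarings by interval matrix products, the computed enclosure contains every product of $2^L$ factors $\exp(A(a_j)/2^L)$, with independent $a_j\in[1,4]$. Now
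\[
\exp\Bigl(\frac{2}{3q}A(1)\Bigr)\exp\Bigl(\frac{1}{3q}A(4)\Bigr)=\begin{pmatrix}-2&0\\0&-1/2\end{pmatrix}.
\]
So as $L\to\infty$, the enclosure of this entry has points tending to $(-2)^q$.
\end{example}

Subdividing $[A]$ removes the overestimation. But the usual error bounds ask for a number of pieces that grows at least like a power of the interval widths, hence exponentially in the length of the input. This raises the question of which sharpness can be \emph{guaranteed} at a cost polynomial in the logarithm of the norm.

We answer it, up to lower order factors, when the number $k$ of uncertain entries is fixed and the dimension $n$ is arbitrary. The answer depends on a bound $m\le n$ for the number of eigenvalues that oscillate fast and are weakly damped. With an additive tolerance $2^{-p}$, the width of every entry can be guaranteed within a factor
\begin{itemize}
\item $O_k\bigl(\sqrt m\,(\log 2m)^{3k}\bigr)$, in polynomial time;
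\item $1+\epsilon$, in polynomial time multiplied by $(2/\epsilon)^{O_k(m)}$.
\end{itemize}
This is Theorem~\ref{thm:main}. The time is polynomial in the input length, in $p$, and in the positive part of the spectral abscissa, which already governs the length of the output. No assumption is made on the conditioning of the eigenvectors or the separation of the eigenvalues. Theorem~\ref{thm:hard} shows that both dependences on $m$ are nearly optimal, even for stable matrices with one uncertain entry. The exponent $1/2$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and a constant factor needs time almost exponential in $m$ under the exponential time hypothesis.

Other enclosures of the exponential are found in \cite{OM} for interval matrices and in \cite{FH} for point matrices. The complexity of interval matrix powers is studied in \cite{KKMN,HH}. We know of no earlier polynomial time enclosure with a guaranteed factor for arbitrary norms and widths. The closest result is due to Li and Zhou \cite{LZ}. For one stable matrix $A$, they bound $\sup_{t\ge0}\|\exp(tA)\|_2$ within a factor of about $\sqrt n$ in polynomial time, and prove that this exponent is optimal unless $\mathrm P=\mathrm{NP}$. In the family $tA$ the eigenvectors are fixed and the phases are linear. In an interval matrix the eigenvectors move, the phases are algebraic functions of several variables, and the eigenvalues collide.

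An entry of the exponential is thus a sum of oscillating terms that may cancel almost completely. Our main step, Lemma~\ref{lem:clusters}, groups the terms by their local frequency along one variable, so that little cancellation remains between groups. The variables can then be eliminated one at a time.

Several ingredients are borrowed. Lemma~\ref{lem:clusters} is a local version, for nonlinear phases and with logarithmic losses, of the square function inequality of Rubio de Francia \cite{RdF}. Clusters of frequencies are also used in \cite{CKPS}. Subsection~\ref{ss:slices} is an algorithmic form of the analytic parametrizations of Yomdin \cite{Yom}; see also \cite{BN}, where finite valence is used in the same way. Taking powers to sharpen the estimate of a maximum follows \cite{Bar,DHKW}. The lower bounds use sparse trigonometric polynomials, as in \cite{Pla}, and products and sampling of linear equations, as in \cite{HV}.

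\section{Interval Analysis and Real Algebraic Geometry}

\subsection{Uncertain matrices and sharp enclosures}\label{ss:def}

We consider, more generally, an $n\times n$ matrix $A(x)$ whose entries are polynomials in $x\in[0,1]^k$, where $k\ge1$. An interval matrix with $k$ uncertain (that is, nondegenerate) entries is a special case. All polynomials have rational coefficients written in binary, and are stored densely. Let $\ell$ be the bit length of $A(\cdot)$, and let $w_{ij}$ be the width of the range of $\exp(A(x))_{ij}$.

\begin{definition}
An interval matrix $[Z]$ with rational endpoints is a $(\kappa,p)$-sharp enclosure if it contains $\exp(A(x))$ for all $x\in[0,1]^k$, and
\[
\iwid[z_{ij}]\le\kappa\,w_{ij}+2^{-p}\qquad\text{for all }i,j.
\]
\end{definition}

The additive term is needed because an entry may be an irrational constant.

Let $\alpha\ge0$ be the least number such that $\re\lambda\le\alpha$ for all eigenvalues $\lambda$ of all $A(x)$. It is zero if all $A(x)$ are \emph{stable}, meaning that their eigenvalues have negative real parts. If $\alpha>0$, some entry of some $\exp(A(x))$ has modulus at least $e^\alpha/n$. The running time must therefore depend on $\alpha$.

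Given an integer $\omega\ge1$, call an eigenvalue $\lambda$ \emph{oscillatory} if
\[
|\im\lambda|>\omega\,(1+|\re\lambda|).
\]
Let $m\ge1$ be a given integer such that no $A(x)$ has more than $m$ oscillatory eigenvalues, counted with multiplicity. The choice $\omega=1$, $m=n$ is always valid. The size of the problem is
\[
s:=\ell+p+\omega+\lceil\alpha\rceil .
\]
Running times count bit operations, and $\log$ is in base $2$.

\subsection{Semialgebraic sets and functions}

A semialgebraic set is described by a Boolean combination of polynomial sign conditions. A real semialgebraic function is described by its graph, and a complex one by its real and imaginary parts. When the total number of variables is fixed, the following tasks take polynomial time \cite{Col,BPR}.
\begin{itemize}
\item[(R1)] Eliminating the quantifiers from a first order formula over $\R$.
\item[(R2)] Computing a cylindrical decomposition of $\R^d$ adapted to a list of semialgebraic sets, with a description of each cell. This is a finite partition such that each set of the list is a union of cells. Each cell lies over a cell of a cylindrical decomposition of $\R^{d-1}$. It is either the graph of a continuous semialgebraic function, or the band between two such graphs, possibly infinite.
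\item[(R3)] Computing $p$ bits of a real number defined by a formula, with $p$ in unary.
\end{itemize}
We use (R1) without further mention to compose and differentiate semialgebraic functions. Each formula will involve a bounded number of them, and the constructions will be nested to a depth depending only on $k$.

Tolerances $\eta$ are rationals in $(0,1)$. The point $\R^0$ has measure $1$. We will use the following observation. Let $g$ be $L$-Lipschitz on $[0,1]^k$ for the maximum norm, and let $X$ have measure less than $\theta^k$, where $0<\theta\le1$. No subcube of side $\theta$ is contained in $X$, so
\begin{equation}\label{eq:holes}
\text{every value of $g$ is within $L\theta$ of a value taken outside $X$.}
\end{equation}

\section{Computational Complexity with One Uncertain Entry}

We first show that one uncertain entry can simulate any cosine polynomial. Write $\osc g=\max g-\min g$.

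\begin{lemma}\label{lem:embed}
Let $g(t)=\sum_{j=1}^Mb_j\cos(\nu_jt)$, with integers $\nu_j$ and rationals $b_j$ written in binary, and $0<\sum|b_j|\le1$. In time polynomial in these data and $\log(1/\eta)$, one can compute an interval matrix of order $2M+4$ such that only one entry is uncertain, all its members are stable, and $|e^2w_{42}-\osc g|\le\eta$.
\end{lemma}

\begin{proof}
Append the terms $(b,\nu)=(-\sum b_j,0)$ and $(b,\nu)=(0,1)$, which leave $\osc g$ unchanged. There are now $M'=M+2$ terms. Put $\beta_j=1$ for $j<M'$ and $\beta_{M'}=1-M'$. Define $u,v,y,c\in\R^{2M'}$ by their blocks of length two:
\[
u_j=(0,2\nu_j/\beta_j)^T,\quad v_j=(\beta_j,0)^T,\quad y_j=(1,0)^T,\quad c_j=(b_j,0)^T .
\]
Let $\Omega$ be a large rational number within $1/\Omega$ of a multiple of $2\pi$, and put
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad D=\diag(j\Omega J)_j,\quad G=uv^T,\quad G_0=\diag(\nu_jJ)_j .
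\]
The eigenvalues $\pm\ii j\Omega$ of $D$ are at least $\Omega$ apart. Its orthonormal eigenvectors are $(1,\mp\ii)^T/\sqrt2$ in each block, and in this basis $G_0$ is the diagonal part of $G$. Hence $DX-XD=G_0-G$ has a solution with $\|X\|_F\le\gamma/\Omega$, where $\gamma=1+\|G\|_F$. It satisfies
\[
(D+tG)(I+tX)=(I+tX)(D+tG_0)+t^2(GX-XG_0).
\]
For $t\in[0,7]$ and large $\Omega/\gamma^2$, it follows that
\[
D+tG=(I+tX)(D+tG_0+E_t)(I+tX)^{-1},\qquad\|E_t\|_2=O(\gamma^2/\Omega).
\]
The matrix $D+tG_0$ is skew-symmetric. So adding $E_t$ changes its exponential by at most $e^{\|E_t\|_2}-1$, and the eigenvalues of $D+tG$ have real parts at most $\|E_t\|_2$. The exponential of $D+tG_0$ consists of rotations by the angles $j\Omega+\nu_jt$. Therefore
\[
c^T\exp(D+tG)\,y=g(t)+O(M'\gamma^2/\Omega).
\]
A number $\Omega$ of polynomial length makes this error at most $\eta/2$, and $\|E_t\|_2\le1$.

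The vectors $u,y$ are independent, so are $v,c$, and $v^Tu=c^Tu=v^Ty=c^Ty=0$. Complete $u,y$ to a basis of $\ker v^T\cap\ker c^T$, and insert two vectors dual to $v,c$ in positions $3$ and $4$. This gives an invertible rational matrix $V$ with $Ve_1=u$, $Ve_2=y$, $v^TV=e_3^T$ and $c^TV=e_4^T$. Take
\[
[A]=V^{-1}DV-2I+[0,7]\,e_1e_3^T .
\]
Its members are the stable matrices $V^{-1}(D+tG-2I)V$. The entry $(4,2)$ of their exponential is $e^{-2}c^T\exp(D+tG)y$, and $[0,7]$ contains a period of $g$.
\end{proof}

The exponential time hypothesis (ETH) is used in the following form \cite{IPZ}: 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$.

\begin{theorem}\label{thm:hard}
Consider $n\times n$ interval matrices with one uncertain entry, all of whose members are stable, and take $\omega=1$. Fix $\kappa\ge1$ and $0<\delta<1/2$.
\begin{itemize}
\item[(a)] Computing a $(\kappa,p)$-sharp enclosure is NP-hard. Under ETH, it cannot be done in time $2^{n^{1-\delta}}s^{O(1)}$.
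\item[(b)] An $(n^{1/2-\delta},p)$-sharp enclosure cannot be computed in time $s^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the theorem of H\aa stad \cite{Has}, with the size bound of Moshkovitz and Raz \cite{MR}. For each fixed $\theta>0$, a 3-SAT formula with $N$ clauses can be transformed in polynomial time into $N^{1+o(1)}$ equations $x_ix_jx_l=b$ over $\{\pm1\}$, with the following property. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\theta$ of the equations. Otherwise none satisfies more than $1/2+\theta$.

Let $q(x)$ be the mean of the monomials $b\,x_ix_jx_l$, with squares replaced by $1$. It is odd, and affine in each variable. In the first case $q\ge1-2\theta$ at some vertex of the cube. In the second case $|q|\le2\theta$ on the whole cube. Choose an even integer $K\ge4$ with $3\pi/(K-1)\le\theta$, and let
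\[
g_0(t)=q(\cos Kt,\cos K^2t,\dots).
\]
Given a vertex $x_j=(-1)^{d_j}$ with $d_j\in\{0,1\}$, the point $t=\pi\sum_jd_jK^{-j}$ satisfies $|\cos K^jt-x_j|\le\pi/(K-1)$ for all $j$. Hence
\begin{equation}\label{eq:gap}
\max g_0\ge1-3\theta\ \text{ in the first case},\qquad\max|g_0|\le2\theta\ \text{ in the second.}
\end{equation}
Expanding the products writes $g_0$ as the mean of $N^{1+o(1)}$ terms $\pm\cos\nu t$ with $\nu\ne0$. So $g_0$ has integral zero over a period, and vanishes somewhere. Its oscillation is thus at least $1-3\theta$ in the first case and at most $4\theta$ in the second. Take $1-3\theta>4\kappa\theta$, and apply Lemma~\ref{lem:embed} with $\eta$ and $2^{-p}$ small enough. A $(\kappa,p)$-sharp enclosure then separates the two cases. Since $n=N^{1+o(1)}$, this proves (a).

For (b), choose $\theta\le1/4$ with $1-3\theta\ge2^{-\delta/2}$, and let $r=\lceil(2/\delta)\log N\rceil$. Choosing a random term and a random sign for its frequency gives $g_0(t)=\mathbb E\,be^{\ii\nu t}$, with $b=\pm1$. For $r$ independent choices,
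\[
g_0(t)^r=\mathbb E\;b_1\cdots b_r\cos\bigl((\nu_1+\dots+\nu_r)t\bigr).
\]
Let $g$ be the mean of $4^r=N^{O(1)}$ independent samples of this random cosine. For large $N$, all frequencies have modulus at most $2^{N^2}$. Apply Hoeffding's inequality at the $2^{O(N^2)}$ points of a grid of step $2^{-N^2-r}$ in $[0,2\pi]$. With probability at least $9/10$,
\[
\max|g-g_0^r|=O(N2^{-r})=O\bigl(2^{-(1-\delta/2)r}\bigr).
\]
By \eqref{eq:gap}, we then have $\osc g\ge\frac12 2^{-\delta r/2}$ in the first case, and $\osc g=O(2^{-(1-\delta/2)r})$ in the second. Lemma~\ref{lem:embed} gives a matrix of order $n=2\cdot4^r+4$. The ratio of the two bounds has order $n^{(1-\delta)/2}$, which exceeds $2n^{1/2-\delta}$ for large $N$. With $\eta=2^{-p}=4^{-r}$, an $(n^{1/2-\delta},p)$-sharp enclosure therefore separates the two cases.
\end{proof}

\section{Polynomial Time Algorithms for Sharp Enclosures}

The first three subsections estimate the maximum of an oscillating sum. The last one applies the estimate to the exponential. The number $k$ is fixed throughout.

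\subsection{Analytic slices and polynomial models}\label{ss:slices}

A \emph{slice} is a map
\[
\psi(y,t)=(y,\,a(y)+t\,b(y)),\qquad y\in S',
\]
where the set $S'\subseteq[0,1]^{k-1}$ and the real functions $a,b$ are semialgebraic.

\begin{lemma}\label{lem:slices}
Let $k\ge1$. Let a semialgebraic set $S\subseteq[0,1]^k$, a list of real semialgebraic functions $h$ on $S$, and an integer $\Lambda\ge2$ be given. In time polynomial in their descriptions, $\Lambda$ and $\log(1/\eta)$, one can compute slices with the following properties.
\begin{itemize}
\item[(1)] The sets $\psi(S'\times[-1,1])$ cover $S$, except for a set of measure at most $\eta$.
\item[(2)] For $y\in S'$, the segment $\psi(y,[-\Lambda,\Lambda])$ lies in the interior of $S$. Each function $t\mapsto h(\psi(y,t))$ extends holomorphically to a neighborhood of the disc $|t|\le\Lambda$, and on this disc
\[
|h(\psi(y,t))-h(\psi(y,0))|\le|h(\psi(y,0))|/\Lambda .
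\]
\end{itemize}
\end{lemma}

\begin{proof}
For each $h$, multiply $z$ by all nonzero polynomials in the description of the graph $z=h(x)$, and let $P_h(x,z)$ be the squarefree part. Let $D\ge1$ bound the degrees of the $P_h$. The polynomial $Q=\prod_h\operatorname{Res}_z(P_h,\partial_zP_h)$ is nonzero. Wherever $Q(x)\neq0$, each $P_h(x,\cdot)$ has full degree and simple roots. The set
\[
\Sigma=\{(y,x_k)\in\R^k:\ Q(y,x_k+\ii v)=0\text{ for some }v\in\R\}
\]
has measure zero, since its fiber is finite for almost all $y$. Compute a decomposition adapted to $S$ and $\Sigma$. The open cells contained in $S$ cover it up to measure zero, and avoid $\Sigma$. Each of them is a band, consisting of the points
\[
x(u)=(y,\,a_0(y)+u\,b_0(y)),\qquad y\in S',\quad0<u<1 .
\]

Fix a band, a point $y\in S'$ and a function $h$. Then $Q(x(u))\ne0$ on the whole complex strip $0<\re u<1$. The roots of $P_h(x(u),\cdot)$ are therefore holomorphic functions on the strip which never meet. One of them is identically zero. By connectedness, each irreducible factor of $P_h$ vanishes along a given root either identically or nowhere.

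The value $h(x(1/2))$ belongs to one of these roots, because a graph contains no vertical segment. This root is real on $(0,1)$ by conjugation symmetry, and the signs that describe the graph are constant along it. So it equals $h(x(u))$ on $(0,1)$. Denote it by $h(u)$.

Suppose that $h(u)$ is not constant. It then omits every constant root, in particular $0$, and so takes each value at most $D$ times. Let $d(u)$ be the distance to the boundary of the strip. By Bloch's theorem \cite[Chapter XII]{Con}, the image of $\ln h$ contains a disc of radius $d(u)|h'(u)/h(u)|/72$. A disc of radius greater than $\pi D$ contains $D+1$ points congruent modulo $2\pi\ii$. Consequently
\begin{equation}\label{eq:bloch}
|h'(u)/h(u)|\le250D/d(u).
\end{equation}

Cut each interval $[2^{-j-1},2^{-j}]$, $1\le j\le\lceil\log(2/\eta)\rceil$, and its reflection about $1/2$, into $1000D\Lambda^2$ equal parts. Each part $[u_0-\rho,u_0+\rho]$ defines a slice through $u=u_0+\rho t$. The values of $u$ left out have measure at most $\eta$, which proves (1).

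For $|t|\le\Lambda$ we have $|u-u_0|\le d(u_0)/(1000D\Lambda)$, so $d(u)\ge d(u_0)/2$. Then \eqref{eq:bloch} gives $|\ln h(u)-\ln h(u_0)|\le1/(2\Lambda)$, which implies (2). For constant $h(u)$ the inequality in (2) is trivial.
\end{proof}

A sum or product of many algebraic functions can have exponential degree. The next lemma will allow us to replace them by polynomials first.

\begin{lemma}\label{lem:models}
Let a semialgebraic set $S\subseteq[0,1]^k$ and a list of semialgebraic functions $h$ on $S$, with moduli at most $B\ge1$, be given. There are semialgebraic maps $\Psi:[0,1]^k\to S$ whose images cover $S$ except for a set of measure at most $\eta$, and polynomials that approximate each $h\circ\Psi$ uniformly within $\eta$. The list of all these polynomials can be computed in time polynomial in the descriptions, $\log B$ and $\log(1/\eta)$.
\end{lemma}

\begin{proof}
We may assume that the functions are real. For $k=0$, use (R3). For $k\ge1$, apply Lemma~\ref{lem:slices} with $\Lambda=5$ and tolerance $\eta/2$. Let $L_0,\dots,L_N$ be the Lagrange polynomials of the nodes $t_l=-1+2l/N$. Hermite's remainder formula on the circle $|t|=5$ gives
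\[
\Bigl|h(\psi(y,t))-\sum_lh(\psi(y,t_l))L_l(t)\Bigr|\le B2^{-N},\qquad-1\le t\le1 .
\]
Take $N=\lceil\log(2B/\eta)\rceil$. For each slice, apply the induction hypothesis to $S'$ and all the functions $h(\psi(\cdot,t_l))$, with a tolerance $\eta'$. For each resulting map $\Psi'$, put $\Psi(z',z_k)=\psi(\Psi'(z'),2z_k-1)$, and substitute the resulting polynomials in the sum above.

As $|L_l|\le N^N$ on $[-1,1]$, the additional error is at most $(N+1)N^N\eta'$. By Fubini's theorem, the additional measure lost is at most $\eta'$ per slice. The error and the total loss are both at most $\eta/2$ for some $\eta'$ with $\log(1/\eta')$ polynomial.
\end{proof}

\subsection{Clusters of frequencies}

Given terms $c_je^{\ii\varphi_j}$, $1\le j\le m$, and a partition $\cP$ of $\{1,\dots,m\}$, write
\[
f_J=\sum_{j\in J}c_je^{\ii\varphi_j},\qquad F_\cP=(f_J)_{J\in\cP}.
\]
The amplitudes alone say little about the sum. For instance $He^{\ii t/H}-H$ has modulus at most $1$ on $[-1,1]$, however large $H$ is. The next lemma shows that it is enough to keep together the terms of nearby frequencies.

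\begin{lemma}\label{lem:clusters}
Let $N\ge1$ be an integer and $T=6N$. Let $c_j,\varphi_j$ be holomorphic near the disc $|t|\le2T$, with $\varphi_j$ real on the real axis. Put $\nu_j=\varphi_j'(0)$, and assume that on the disc
\begin{equation}\label{eq:freq}
|c_j|\le B,\qquad|\varphi_j'-\varphi_l'-(\nu_j-\nu_l)|\le\frac{|\nu_j-\nu_l|}{100m}\qquad\text{for all }j,l.
\end{equation}
Join $j$ and $l$ when they lie in the same block of $\cP$ and $|\nu_j-\nu_l|\le10$. Let $\cC$ be the partition into connected components, called clusters. With $E=3mB\,2^{31m-N}$,
\begin{align}
\max_{[-1,1]}\|F_\cP\|_1&\le2\max_{l\in\mathbb Z,\ |l|\le N^2}\|F_\cC(l/N^2)\|_1+E,\label{eq:up}\\
\max_{[-1,1]}\|F_\cC\|_2&\le\gamma_0(\log2m)^3\max_{[-2T,2T]}\|F_\cP\|_2+E,\label{eq:down}
\end{align}
where $\gamma_0$ is an absolute positive integer.
\end{lemma}

\begin{proof}
For a cluster $C$, let $\nu_C$ and $\nu_C^+$ be its least and greatest frequencies, and let $\varphi_C$ be one of its phases with frequency $\nu_C$. Then $\nu_C^+-\nu_C\le10(m-1)$.

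\emph{Step 1: sampling.} Let $G=(f_Ce^{-\ii\varphi_C})_{C\in\cC}$. On the real axis, $\|F_\cP\|_1\le\|F_\cC\|_1=\|G\|_1$. For $|t|\le2$ and $j\in C$, \eqref{eq:freq} gives $|\im(\varphi_j-\varphi_C)|\le21m$, so $\|G\|_1\le mB2^{31m}$. The Taylor polynomial $G_N$ of degree $N$ is therefore within $E/3$ of $G$ on $[-1,1]$. Markov's inequality, applied to linear functionals of $G_N$, gives $\max\|G_N'\|_1\le N^2\max\|G_N\|_1$. Every point of $[-1,1]$ is within $1/(2N^2)$ of the grid, so $\max\|G_N\|_1$ is at most twice its maximum on the grid. This proves \eqref{eq:up}.

\emph{Step 2: extracting one cluster.} For \eqref{eq:down}, translate the point under consideration to $0$. Then \eqref{eq:freq} holds on $|t|\le T+1$ with the same numbers $\nu_j$, and this is all we use. Let $W(t)=(1-t^2/T^2)^N$ on $[-T,T]$, extended by zero.

Suppose that $\Theta$ is holomorphic near $|t|\le T$ and real on the real axis, and that $|\Theta'-\Delta|\le|\Delta|/2$ for a real number $\Delta$ with $|\Delta|\ge2$. We claim that
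\begin{equation}\label{eq:nonstat}
\Bigl|\int c_je^{\ii\Theta}W\,dt\Bigr|\le12B\,2^{-N}\Delta^{-2}.
\end{equation}
If $\Delta>0$, move the path to the two segments joining $-T$, $\ii T$ and $T$. At height $v$ on them, $|1-t^2/T^2|\le3v/T$ and $\im\Theta\ge\Delta v/2$. The integral is thus at most
\[
3B\int_0^\infty(3v/T)^Ne^{-\Delta v/2}dv=3B\,N!\,(3/T)^N(2/\Delta)^{N+1},
\]
which gives \eqref{eq:nonstat}. If $\Delta<0$, use $-\ii T$ instead.

Let $I_C$ be the interval with left endpoint $\nu_C-3$ and integer length $\lceil\nu_C^+-\nu_C\rceil+6\le10m$. The intervals belonging to one block of $\cP$ are disjoint. The convolution $\chi_C=\mathbf 1_{I_C}*\frac12\mathbf 1_{[-1,1]}$ takes values in $[0,1]$. It equals $1$ on $[\nu_C-2,\nu_C^++2]$, and vanishes outside $[\nu_C-4,\nu_C^++5]$.

Let $J\in\cP$ be the block containing $C$. Put $\Phi_C(t)=\varphi_C(t)-\nu_Ct$ and, for $j\in J$,
\[
v_j=c_je^{\ii(\varphi_j-\Phi_C)}W,\qquad\widehat v_j(\xi)=\int v_j(t)e^{-\ii\xi t}dt .
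\]
Suppose that $j\in C$ and $\chi_C(\xi)\ne1$, or that $j\in J\setminus C$ and $\chi_C(\xi)\ne0$. In both cases $\Delta=\nu_j-\xi$ satisfies $|\Delta|\ge2$ and $|\nu_j-\nu_C|\le|\Delta|+10m$. By \eqref{eq:freq}, the phase $\Theta=\varphi_j-\Phi_C-\xi t$ satisfies $|\Theta'-\Delta|\le|\Delta|/100+1/10$. So \eqref{eq:nonstat} bounds $\widehat v_j(\xi)$. We now apply Fourier inversion to $v_j(0)$ for $j\in C$, and integrate these bounds over $|\Delta|\ge2$. Up to an error of at most $2mB2^{-N}$, the number $f_C(0)e^{-\ii\Phi_C(0)}$ equals
\[
Y_C:=\frac1{2\pi}\int\chi_C\sum_{j\in J}\widehat v_j\,d\xi=\int f_J(t)\,W(t)\,e^{-\ii\Phi_C(t)}\,\frac{\sin t}{2\pi t}\int_{I_C}e^{-\ii\xi t}d\xi\,dt .
\]
The vector of these errors has Euclidean norm at most $2m^{3/2}B2^{-N}\le E$. It remains to bound $\|(Y_C)_C\|_2$.

\emph{Step 3: almost orthogonality.} Using the binary expansion of its length, split $I_C$ into intervals $[\xi_{C,d},\xi_{C,d}+d]$, at most one for each power of two $d\le10m$. Then $Y_C=\sum_dY_{C,d}$, where
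\begin{gather*}
Y_{C,d}=\int f_JK_d\,e^{-\ii\Theta_{C,d}}dt,\qquad\Theta_{C,d}(t)=\Phi_C(t)+\xi_{C,d}\,t,\\
K_d(t)=W(t)\frac{\sin t}{2\pi t}\int_0^de^{-\ii\xi t}d\xi,\qquad|K_d(t)|\le\min\{d,|t|^{-1},t^{-2}\}.
\end{gather*}
Fix $d$, and consider only the clusters that have a piece of length $d$. Within one block $J$, the points $\xi_{C,d}$ are at least $d$ apart. For two distinct clusters $C,C'$ of this block, put $\Delta=\xi_{C,d}-\xi_{C',d}$ and $\Theta=\Theta_{C,d}-\Theta_{C',d}$. Since $|\nu_C-\nu_{C'}|\le|\Delta|+20m$ and $|\Delta|\ge1$, \eqref{eq:freq} gives $|\Theta'-\Delta|\le|\Delta|/2$ on $|t|\le T+1$. Cauchy's estimate gives $|\Theta''|\le|\Delta|/2$ on $[-T,T]$.

Partition $[-T,T]$ into intervals $H$ of length $1/d$. One integration by parts gives $|\int_He^{\ii\Theta}dt|\le6/|\Delta|$. The Gram matrix in $L^2(H)$ of the functions $e^{\ii\Theta_{C,d}}$, $C\subseteq J$, thus has absolute row sums at most
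\[
\frac1d+2\sum_{l=1}^m\frac6{ld}\le\frac{13\log2m}{d}.
\]
This also bounds its largest eigenvalue, so
\[
\sum_{C\subseteq J}\Bigl|\int_Hf_JK_d\,e^{-\ii\Theta_{C,d}}dt\Bigr|^2\le\frac{13\log2m}{d}\int_H|f_JK_d|^2dt .
\]
Sum over $J$, take square roots, and sum over $H$ by the triangle inequality:
\[
\|(Y_{C,d})_C\|_2\le\sqrt{13\log2m}\ \max_{[-2T,2T]}\|F_\cP\|_2\ \sum_H\frac1d\sup_H|K_d| .
\]
By the bound on $K_d$, the last sum is at most $6\log2d$. There are $O(\log2m)$ values of $d$, and summing over them proves \eqref{eq:down}.
\end{proof}

\subsection{Elimination of the variables}

Put $\Gamma_m=2\gamma_0(\log2m)^3$. The next lemma is stated for an arbitrary partition, so that the factor $\sqrt m$ is lost only once in the induction.

\begin{lemma}\label{lem:elim}
Let $S\subseteq[0,1]^k$, $c_j:S\to\C$ and $\varphi_j:S\to\R$ be semialgebraic, where $1\le j\le m$, $|c_j|\le B$ and $B$ is a positive integer. Let $\cP$ be a partition of the indices. In time polynomial in the descriptions, $\log B$ and $\log(1/\eta)$, one can compute a rational $U\ge0$ such that $\|F_\cP\|_1\le U$ on $S$ outside a set of measure at most $\eta$, and
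\[
U\le\Gamma_m^k\sqrt m\ \sup_S\|F_\cP\|_2+\eta .
\]
\end{lemma}

\begin{proof}
Suprema and maxima over empty sets are taken to be $0$. For $k=0$, evaluate $\|F_\cP\|_1$ from above within $\eta$ by (R3), and use $\|F_\cP\|_1\le\sqrt m\|F_\cP\|_2$.

Let $k\ge1$. Choose the least $N$ such that $E=6mB2^{31m-N}$ satisfies $3\Gamma_m^k\sqrt m\,E\le\eta/2$, or any larger $N$ of polynomial magnitude. Apply Lemma~\ref{lem:slices}, with $\Lambda=\max\{12N,100m\}$ and tolerance $\eta/2$, to all the functions
\[
\re c_j,\qquad\im c_j,\qquad\varphi_j,\qquad\partial_k(\varphi_j-\varphi_l).
\]
The derivatives are set to zero where they do not exist.

Fix a slice and $y\in S'$. The derivative of $(\varphi_j-\varphi_l)(\psi(y,t))$ in $t$ is $b(y)$ times $\partial_k(\varphi_j-\varphi_l)(\psi(y,t))$. This holds for real $t$, hence on the disc. So the functions of $t$ satisfy the hypotheses of Lemma~\ref{lem:clusters}, with the amplitude bound $2B$.

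The differences $\nu_j-\nu_l$ are semialgebraic functions of $y$. By (R2), split $S'$ into polynomially many cells $S''$, on each of which all conditions $|\nu_j-\nu_l|\le10$ have constant truth values. The partition $\cC$ is then constant on $S''$.

For each slice, each cell $S''$ and each integer $|l|\le N^2$, apply the induction hypothesis on $S''$ to the terms evaluated at $\psi(y,l/N^2)$, with the partition $\cC$. Use the tolerance $\eta'$ equal to $\eta/4$ divided by the number of these calls. Each call has $m$ terms and polynomial size, and there are polynomially many calls. Let $U'$ be the largest result, and return $U=2U'+E$.

By \eqref{eq:up}, $\|F_\cP\|_1\le U$ at every point $\psi(y,t)$ such that $|t|\le1$ and $y$ avoids the exceptional sets of all the calls. By Fubini's theorem, the rest of $S$ has measure at most $\eta/2+\eta/4$. Finally, \eqref{eq:down} holds for every $y\in S''$, and $\psi(y,[-12N,12N])\subseteq S$. Hence
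\[
U\le2\,\Gamma_m^{k-1}\sqrt m\Bigl(\frac{\Gamma_m}2\sup_S\|F_\cP\|_2+E\Bigr)+\frac\eta2+E\le\Gamma_m^k\sqrt m\,\sup_S\|F_\cP\|_2+\eta .\qedhere
\]
\end{proof}

Applied to a power of the sum, this estimate becomes arbitrarily sharp.

\begin{lemma}\label{lem:power}
Let $g=\sum_{j=0}^mc_je^{\ii\varphi_j}$ on $[0,1]^k$, where the $c_j$ are complex polynomials and the $\varphi_j$ are real polynomials. Let $r\ge1$ be an integer, and put
\[
R=\binom{m+r}{m},\qquad\kappa_r=\bigl(\Gamma_R^k\sqrt R\bigr)^{1/r}.
\]
In time polynomial in the description of $g$, $R$ and $\log(1/\eta)$, one can compute a rational $U$ with $\max|g|\le U\le\kappa_r\max|g|+\eta$.
\end{lemma}

\begin{proof}
The multinomial formula writes $g^r$ as a sum of $R$ terms with polynomial amplitudes and phases. As $r\le R$, this expansion takes polynomial time. The coefficients give a bound on the amplitudes and a Lipschitz constant for $g^r$, both of polynomial bit length. Apply Lemma~\ref{lem:elim} with a single block and a small enough tolerance, and remove the exceptional set by \eqref{eq:holes}. This yields $V$ with
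\[
\max|g|^r\le V\le\kappa_r^r\max|g|^r+(\eta/2)^r .
\]
Return a rational number between $V^{1/r}$ and $V^{1/r}+\eta/2$.
\end{proof}

\subsection{Enclosure of the exponential}

We return to the notation of Subsection~\ref{ss:def}. Let $f(x)$ be one entry of $\exp(A(x))$.

\begin{lemma}\label{lem:reduce}
In time polynomial in $s$ and $\log(1/\eta)$, one can compute a list of sums $g$ as in Lemma~\ref{lem:power}, with $\varphi_0=0$, such that the union of their ranges is within Hausdorff distance $\eta$ of the range of $f$.
\end{lemma}

\begin{proof}
Compute $\chi(x,z)=\det(zI-A(x))$ and the relevant entry $q(x,z)$ of the adjugate of $zI-A(x)$. Compute $a=\lceil\alpha\rceil$ by (R1), and an integer $H\ge\max_x\|A(x)\|_\infty$ of polynomial length. Then
\begin{equation}\label{eq:cauchy}
f(x)=\frac1{2\pi\ii}\oint e^z\,\frac{q(x,z)}{\chi(x,z)}\,dz
\end{equation}
along the boundary of the rectangle $-H-2\le\re z\le a+2$, $|\im z|\le H+2$. On this contour $|\chi|\ge2$ and $|e^z|\le e^{a+2}$. So we can compute an integer $L\ge1$, with $\log L$ polynomial in $s$, with two properties. First, $f$ is $L$-Lipschitz. Second, replacing $\chi$ by $\chi-\tau$ in \eqref{eq:cauchy}, where $0<\tau<1$, changes the result by at most $L\tau$.

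\emph{Separating the roots.} We omit $x$ from the notation. The roots $\mu_1,\dots,\mu_n$ of $\chi-\tau$ lie in the union of the open unit discs centered at the eigenvalues, since $|\chi|\ge1$ elsewhere. In particular they lie inside the contour. By continuity in $\tau$, each component of this union contains as many roots as eigenvalues. The roots can thus be matched with the eigenvalues at distances at most $2n$.

Let $\sigma=\eta/(8nL)$. Among $\sigma,2\sigma,\dots,n\sigma$, some $\tau$ is at distance at least $\sigma/2$ from all $n-1$ critical values of $\chi$. We have
\[
\prod_j|\chi'(\mu_j)|=n^n\prod_{\chi'(\zeta)=0}|\chi(\zeta)-\tau|,\qquad|\chi'(\mu_j)|\le(2H+2)^{n-1}.
\]
So for this $\tau$, every root satisfies
\begin{equation}\label{eq:sep}
|\chi'(\mu_j)|\ge(\sigma/2)^{n-1}(2H+2)^{-(n-1)^2}.
\end{equation}
Let $\tau(x)$ be the first candidate for which all roots satisfy \eqref{eq:sep}. It is a semialgebraic function, computable by (R1). The residue theorem gives
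\[
\Bigl|f-\sum_{j=1}^n\varrho_je^{\mu_j}\Bigr|\le\frac\eta8,\qquad\varrho_j=\frac{q(\mu_j)}{\chi'(\mu_j)} .
\]
By \eqref{eq:sep}, $|\varrho_j|\le B$ for a computable $B$ of polynomial length.

\emph{Sorting the roots.} Choose an integer $P\ge a+1$ of polynomial magnitude with $nBe^{-P}\le\eta/8$, and put $\Omega=\omega(1+P+2n)+2n$. Discard the roots with $\re\mu<-P$. The others satisfy $|\re\mu|\le P$. Call them \emph{slow} if $|\im\mu|\le\Omega$, and \emph{fast} otherwise. The eigenvalue matched with a fast root is oscillatory, so there are at most $m$ fast roots.

Let $\mathcal T$ be a Taylor polynomial of $e^z$ with error at most $\eta/(8nB)$ on $|z|\le P+\Omega$. Its degree is polynomial. Then $f$ is within $\eta/2$ of
\begin{equation}\label{eq:slowfast}
\sum_{\mu_j\text{ slow}}\varrho_j\mathcal T(\mu_j)+\sum_{\mu_j\text{ fast}}\varrho_j\mathcal T(\re\mu_j)\,e^{\ii\im\mu_j}.
\end{equation}

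\emph{Passing to polynomials.} Decompose $\R^{k+2}$ by (R2), in a way adapted to the set
\[
\{(x,\re\mu,\im\mu):x\in[0,1]^k,\ \chi(x,\mu)=\tau(x)\}
\]
and to the three classes of roots. Over each cell $S\subseteq[0,1]^k$, the roots are $n$ semialgebraic functions, each of constant class. Apply Lemma~\ref{lem:models} on $S$ to the list of all slow terms, fast amplitudes and fast phases in \eqref{eq:slowfast}. Each of these functions involves only one root, so its description has polynomial size. For each map $\Psi$, add the models of the slow terms to form $c_0$, and use the other models for the remaining terms of $g$, padding with zeros.

A tolerance of polynomial length ensures that $|g-f\circ\Psi|\le3\eta/4$. It also ensures that the images of all the maps $\Psi$, over all cells, miss a set of measure less than $(\eta/4L)^k$. Then \eqref{eq:holes} concludes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
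Fix $k$, and let $A(x)$, $m$ and $s$ be as in Subsection~\ref{ss:def}. There are deterministic algorithms that compute
\begin{itemize}
\item[(a)] a $(\kappa,p)$-sharp enclosure with $\kappa=O_k\bigl(\sqrt m\,(\log2m)^{3k}\bigr)$, in time $s^{O_k(1)}$;
\item[(b)] a $(1+\epsilon,p)$-sharp enclosure for any $0<\epsilon\le1$, in time $s^{O_k(1)}(2/\epsilon)^{O_k(m)}$.
\end{itemize}
\end{theorem}

\begin{proof}
We treat each entry $f$ separately. Let $w$ be the width of its range, and put $M(z)=\max|f-z|$. Compute the list of Lemma~\ref{lem:reduce}. Given a rational $z$, apply Lemma~\ref{lem:power} to each $g-z$, take the largest result and add $\eta$. This gives a number $U(z)$ with
\begin{equation}\label{eq:U}
M(z)\le U(z)\le\kappa_r\,(M(z)+\eta)+2\eta .
\end{equation}
By evaluating the real part of one $g$ at one point, find a rational $z_0$ within $2\eta$ of the range of $f$. Then $M(z_0)\le w+2\eta$. With $z_\pm=z_0\pm U(z_0)$, the interval $[z_-,z_+]$ contains the range of $f$, and
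\begin{equation}\label{eq:first}
z_+-z_-\le2\kappa_r(w+3\eta)+4\eta .
\end{equation}
For (a), take $r=1$, so that $R=m+1$, and $\eta\le2^{-p}/(10\kappa_1)$. Then \eqref{eq:first} proves the claim with $\kappa=2\kappa_1$.

For (b), take $r=dm$ with an integer $d\ge1$. Then $R\le(e(1+d))^m$. Also $\Gamma_R^k\sqrt R\le\gamma_kR$ for a constant $\gamma_k\ge1$, so
\[
\kappa_r\le\bigl(\gamma_k\,e(1+d)\bigr)^{1/d}.
\]
Some $d=O_k(\epsilon^{-2})$ gives $\kappa_r\le1+\epsilon/8$, and then $R\le(2/\epsilon)^{O_k(m)}$. We have $M(z_-)=\max f-z_-$ and $M(z_+)=z_+-\min f$. By \eqref{eq:first}, both are at most $4w+16\eta$. Therefore \eqref{eq:U} shows that
\[
\bigl[\,z_+-U(z_+),\ z_-+U(z_-)\,\bigr]
\]
contains the range of $f$, and that each endpoint is in excess by at most $\epsilon w/2+6\eta$. It suffices to take $\eta=2^{-p}/12$.
\end{proof}

Taking $k=n^2$, $\omega=1$ and $m=n$ gives a fully polynomial approximation scheme in every fixed dimension.

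\begin{corollary}\label{cor:fixed}
Fix $n$. For every $n\times n$ interval matrix with rational endpoints, a $(1+\epsilon,p)$-sharp enclosure of $\exp([A])$ can be computed in time polynomial in $\ell$, $p$, $\alpha$ and $1/\epsilon$.
\end{corollary}

\begin{example}
For the matrices of Example~\ref{ex:osc} with any positive integer $H$, we have $k=1$, $m=2$ and $\alpha=0$. The factor $1+\epsilon$ is reached in time polynomial in $\log H$, $p$ and $1/\epsilon$, although the entries oscillate about $H/2\pi$ times over the interval.
\end{example}

Stable systems can also be enclosed over an infinite horizon.

\begin{corollary}
Fix $k$, and assume that all $A(x)$ are stable. Let $m\ge1$ bound the number of their eigenvalues with $|\im\lambda|>\omega|\re\lambda|$. Then Theorem~\ref{thm:main} also holds for the set $\{\exp(tA(x)):t\ge0,\ x\in[0,1]^k\}$, with the widths $w_{ij}$ taken over this set.
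\end{corollary}

\begin{proof}
By (R1), the largest real part of an eigenvalue is a negative root of a rational polynomial of polynomial size. So we can compute $\beta\in(0,1]$ of polynomial length such that all eigenvalues satisfy $\re\lambda\le-\beta$. Use \eqref{eq:cauchy} with $e^{tz}$ in place of $e^z$, and move the right side of the rectangle to $\re z=-\beta/2$. On this contour $|\chi|\ge(\beta/2)^n$, so the entries of $\exp(tA(x))$ have modulus at most $2^{s^{O(1)}}e^{-\beta t/2}$. Hence they have modulus at most $2^{-p-3}$ for $t\ge T$, for an integer $T$ of polynomial length.

The family $x_{k+1}TA(x)$ has $k+1$ parameters, $\alpha=0$, and at most $m$ oscillatory eigenvalues. Apply Theorem~\ref{thm:main} to it with $p+1$ in place of $p$, and move every endpoint outward by $2^{-p-2}$. Each resulting interval contains $[-2^{-p-3},2^{-p-3}]$, and hence also the values for $t\ge T$.
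\end{proof}

\section{Scope of the Results}

For every fixed $k\ge1$, Theorems~\ref{thm:hard} and~\ref{thm:main} show that the best overestimation factor attainable in time $s^{O(1)}$ has exponent $1/2$ in $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether the logarithmic factors are necessary, nor whether Theorem~\ref{thm:hard}(b) holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$.

The algorithms have not been implemented. Their exponents come from nested quantifier eliminations and grow quickly with $k$, so we make no claim that they compete in speed with scaling and squaring.

\begin{thebibliography}{99}

\bibitem{Bar} A. Barvinok, \emph{Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits}, Found. Comput. Math. 2 (2002), 393--412.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

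\bibitem{BN} G. Binyamini and D. Novikov, \emph{Complex cellular structures}, Ann. of Math. 190 (2019), 145--248.

\bibitem{CKPS} X. Chen, D. M. Kane, E. Price and Z. Song, \emph{Fourier-sparse interpolation without a frequency gap}, Proc. FOCS 2016; arXiv:1609.01361.

\bibitem{Col} G. E. Collins, \emph{Quantifier elimination for real closed fields by cylindrical algebraic decomposition}, Lecture Notes in Comput. Sci. 33, Springer, 1975, 134--183.

\bibitem{Con} J. B. Conway, \emph{Functions of One Complex Variable I}, 2nd ed., Springer, 1978.

\bibitem{DHKW} J. A. De Loera, R. Hemmecke, M. K\"oppe and R. Weismantel, \emph{FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension}, Math. Program. 115 (2008), 273--290.

\bibitem{FH} A. Frommer and B. Hashemi, \emph{Computing enclosures for the matrix exponential}, SIAM J. Matrix Anal. Appl. 41 (2020).

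\bibitem{Gold} A. Goldsztejn, \emph{On the exponentiation of interval matrices}, arXiv:0908.3954, 2009. Later version with A. Neumaier, Reliab. Comput. 20 (2014).

\bibitem{HH} D. Hartman and M. Hlad\'ik, \emph{Complexity of computing interval matrix powers for special classes of matrices}, Appl. Math. 65 (2020), 645--663.

\bibitem{Has} J. H\aa stad, \emph{Some optimal inapproximability results}, J. ACM 48 (2001), 798--859.

\bibitem{HV} J. H\aa stad and S. Venkatesh, \emph{On the advantage over a random assignment}, Random Structures Algorithms 25 (2004), 117--149.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci. 63 (2001), 512--530.

\bibitem{KKMN} O. Kosheleva, V. Kreinovich, G. Mayer and H. T. Nguyen, \emph{Computing the cube of an interval matrix is NP-hard}, Proc. ACM Symposium on Applied Computing, 2005.

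\bibitem{LZ} X. Li and B. Zhou, \emph{Sharp similarity bounds for transient peaks of matrix powers and exponentials}, arXiv:2612.44172.

\bibitem{MR} D. Moshkovitz and R. Raz, \emph{Two-query PCP with subconstant error}, J. ACM 57 (2010), no.~5, Art.~29.

\bibitem{OM} E. P. Oppenheimer and A. N. Michel, \emph{Application of interval analysis techniques to linear systems. II. The interval matrix exponential function}, IEEE Trans. Circuits Systems 35 (1988).

\bibitem{Pla} D. A. Plaisted, \emph{New NP-hard and NP-complete polynomial and integer divisibility problems}, Theoret. Comput. Sci. 31 (1984), 125--138.

\bibitem{RdF} J. L. Rubio de Francia, \emph{A Littlewood--Paley inequality for arbitrary intervals}, Rev. Mat. Iberoamericana 1 (1985), 1--14.

\bibitem{Yom} Y. Yomdin, \emph{Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy}, Ergodic Theory Dynam. Systems 11 (1991), 583--602.

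\end{thebibliography}

\end{document}
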